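\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\opt}{\mathop{\rm opt}}
\newcommand{\cost}{\mathop{\rm cost}}
\newcommand{\lo}{\mathop{\rm lo}}

\title{A subcubic strongly polynomial algorithm for\\ node-capacitated multiflow problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that a half-integral maximum node-capacitated multiflow, together with a half-integral optimal dual solution, can be found in randomized strongly polynomial time $\tilde O(n^{2.5})$. Here $n$ is the number of nodes, and the bound holds for any number $m$ of edges and any number $k$ of terminals. The previous strongly polynomial bound, due to Hirai, is $O(mn^3\log k)$. On dense networks our bound is also polynomially smaller than $nm$. The algorithm recurses on the magnitudes of the capacities and extracts a sparse subnetwork with the same optimum. One of its subroutines is a deterministic combinatorial algorithm that solves the problem in $O(nm\log n)$ time.
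\end{abstract}

\section{Introduction}

Let $(V,E)$ be an undirected graph with $n$ nodes and $m$ edges, let $S\subseteq V$ be a set of $k$ {\em terminals}, and let $c:V\setminus S\to\ZZ_+$ be a node capacity. An {\em $S$-path} joins two different terminals through nonterminal nodes. A {\em multiflow} assigns values $\lambda(P)\geq 0$ to $S$-paths so that the paths through each nonterminal node $v$ have total value at most $c(v)$. It is {\em maximum} if $\sum_P\lambda(P)$ is as large as possible, and {\em half-integral} if every $2\lambda(P)$ is an integer. The LP-dual is
\begin{equation}\label{eqn:dual}
\min\Big\{\sum_{v\in V\setminus S}c(v)w(v)\ \Big|\ w\geq 0,\ \sum_{v\in V(P)\setminus S}w(v)\geq 1\ \mbox{for every $S$-path $P$}\Big\}.
\end{equation}

Half-integral optima exist on the dual side by Garg, Vazirani, and Yannakakis~\cite{GVY}, and on the primal side by Pap~\cite{Pap}, whose algorithm relies on the ellipsoid method. Babenko and Karzanov~\cite{BK} gave a combinatorial weakly polynomial algorithm. Hirai~\cite{Hirai} found both optima by $O(m\log k)$ maximum submodular flow computations, in $O(mn^3\log k)$ time. Hirai and Ikeda~\cite{HI} extended this method to edge costs, with a weakly polynomial bound. As far as we know, the bound of~\cite{Hirai} is still the best published strongly polynomial one.

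More is known for $k=2$, which is a maximum flow problem. Weakly polynomial algorithms run in almost-linear~\cite{CKL} and even near-linear~\cite{Wice} time. The strongly polynomial bounds are $O(nm)$, by Orlin~\cite{Orlin} and King, Rao, and Tarjan~\cite{KRT}, and, for node capacities, $n^{\omega+o(1)}$, by Dadush, Orlin, Sidford, and V\'egh~\cite{DOSV}. Here $\omega<2.38$ is the exponent of matrix multiplication.

Our main result is a subcubic bound for every $k$. We write $\tilde O$ to hide powers of $\log n$.

\begin{Thm}\label{thm:main}
There is a randomized strongly polynomial algorithm that finds, with high probability, a half-integral maximum multiflow and a half-integral optimal solution of~{\rm(\ref{eqn:dual})} in $\tilde O(n^{2.5})$ time.
\end{Thm}

For $m=\Theta(n^2)$ this replaces the exponent $5$ of~\cite{Hirai} by $2.5$. The multiflow is output as an explicit list of paths. The algorithm calls a linear programming solver and fast matrix multiplication, and its constants are very large. The following subroutine has none of these features, and gives the better bound when $m\leq n^{1.5}$.

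\begin{Thm}\label{thm:comb}
The same two solutions can be found by a deterministic combinatorial strongly polynomial algorithm in $O(nm\log n)$ time.
\end{Thm}

\paragraph{Application 1: Node-multiway cut.}
The support of a half-integral optimum of~(\ref{eqn:dual}) separates all terminals, and its capacity is at most twice the minimum~\cite{GVY}. This $2$-approximation therefore runs in strongly polynomial time $\tilde O(\min\{nm,n^{2.5}\})$.

\paragraph{Application 2: Integral multiflow.}
Pap~\cite{Pap} uses a half-integral maximum multiflow to reduce the integral problem to a disjoint paths problem of polynomial size. The same bound now applies to computing that multiflow.

\paragraph{Outline.}
Section~\ref{sec:pre} collects the tools. Section~\ref{sec:multiflow} proves Theorem~\ref{thm:comb}. From Hirai~\cite{HiraiTree,Hirai} we take the view of a dual solution as a family of balls in a tree, and the perturbation by positive edge costs and long legs. We relax complementary slackness on the edges, as in cost scaling~\cite{GT}. A dual step then needs only a blocking computation on dynamic trees~\cite{ST}, instead of a submodular flow. Its augmentations along two paths resemble the balanced paths of Goldberg and Karzanov~\cite{GK}.

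Section~\ref{sec:algo} finds $\tilde O(n^{1.2})$ edges that support a maximum multiflow. The key point concerns a node whose capacity is much larger than the current duality gap. Such a node either has dual value zero, or can be replaced by two scalar variables, whatever $k$ is. This leads to a class of constraint systems that is closed under the replacement and under projection to a few variables. The constraints are close to the $0/1/$all constraints of Iwata, Yamaguchi, and Yoshida~\cite{IYY}.

Three further ideas are borrowed. Deducing tight constraints from approximate solutions goes back to Tardos~\cite{Tardos}. Compressing a network by transitive closure comes from~\cite{Orlin,DOSV}. Separating terminals by the bits of their names is familiar from the isolating cut technique~\cite{LP}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Graphs are simple, $k\geq2$, and no edge joins two terminals. Isolated nodes can be deleted, so $m=\Omega(n)$. Time counts arithmetic operations and comparisons. Strong polynomiality also requires that all numbers have polynomial length.

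\subsection{Shapes}
Let $o$ be a new symbol. A {\em shape} is one of the sets $\{o\}$, $\{s\}$, $\{o,s\}$ $(s\in S)$, and $W:=S\cup\{o\}$. Their {\em widths} $\rho$ are $0,0,1,2$, respectively. For $s\in S$, let $h_s(B)$ be the maximum over $B$ of the function that is $1$ at $s$, $0$ at $o$, and $-1$ elsewhere. This function varies by at most $\rho(B)$ on $B$. Hence $h_s(B)\leq\rho(B)+h_s(B')$ whenever $B$ meets $B'$.

For $s\neq t$, a shape {\em lies on the line $st$} unless it is $\{u\}$ or $\{o,u\}$ for a third terminal $u$. By inspection, $h_s(B)+h_t(B)\leq\rho(B)$, with equality exactly for the shapes on this line. Thus, if consecutive members of $B_1,\ldots,B_l$ meet, then for every $i$
\begin{equation}\label{eqn:path}
\sum_{j=1}^l\rho(B_j)-h_s(B_1)-h_t(B_l)\ \geq\ \rho(B_i)-h_s(B_i)-h_t(B_i)\ \geq\ 0.
\end{equation}
A {\em placement} gives each node $v$ a shape $B_v$ so that $B_s=\{s\}$ for $s\in S$ and shapes of adjacent nodes meet. Its {\em cost} is $\sum_{v\notin S}c(v)\rho(B_v)$. By~(\ref{eqn:path}), $w(v):=\rho(B_v)/2$ is feasible in~(\ref{eqn:dual}). So the cost is at least twice the value of any multiflow.

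\subsection{Algorithmic tools}
We use the following known results.
\begin{itemize}
\item[(T1)] Dynamic trees~\cite{ST} maintain a rooted forest with numbers on its arcs. Linking, cutting, finding a nearest common ancestor, and adding a constant or finding a minimum on a path take $O(\log n)$ time each.
\item[(T2)] Given a bipartite graph with $m'$ nonnegatively weighted edges, one can find in $O(m'\log m')$ time nonnegative weights that have the same sum at every vertex and are supported on a forest. (Insert the edges one at a time and cancel cycles, using dynamic trees.)
\item[(T3)] The product of two Boolean $d\times d$ matrices, with a witness for each nonzero entry, can be computed in $O(d^{2.4})$ time~\cite{AN}.
\item[(T4)] (Lee and Sidford~\cite{LS}.) Consider $\max\{g^{\top}x\mid Ax=b,\ 0\leq x\leq U\}$, where $A$ has $d$ independent rows and $z$ nonzero entries. Suppose that the dimensions and the integer data are bounded by $n^{O(1)}$, and that a feasible point at distance $n^{-O(1)}$ from the bounds is given. For $\delta=n^{-O(1)}$, a point $0\leq x\leq U$ with $\|Ax-b\|_\infty\leq\delta$ and value at least the optimum minus $\delta$ can be found in $\tilde O(\sqrt d\,(z+d^2))$ time. By repetition, the failure probability can be made any inverse polynomial in $n$.
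\end{itemize}
We also need a standard fact on bidirected incidence matrices.

\begin{Lem}\label{lem:matrix}
Let $M$ be a $\{0,\pm1\}$-matrix with at most two nonzeros in each column.
\begin{itemize}
\item[{\rm(1)}] In linear time, one can find a nonzero $\{0,\pm1,\pm2\}$-vector $d$ with $Md=0$, or conclude that the columns are independent.
\item[{\rm(2)}] If the columns are independent and $Mx=b$, then $\|x\|_\infty\leq2\|b\|_1$. If in addition $b$ is integral, then $x$ is half-integral, and is integral on the columns with one nonzero.
\end{itemize}
\end{Lem}
\begin{proof}
We may assume that no column is zero. View the rows as vertices and treat each connected component separately. Take a spanning tree, and change signs of rows so that each tree column sums to zero. Suppose that there are two nontree columns, or one with sum zero. Then one or two of them, with coefficients in $\{\pm1,\pm2\}$, combine to a vector with sum zero whose positive entries total at most $2$. Tree columns cancel this vector with integer coefficients of absolute value at most $2$.

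Otherwise there is at most one nontree column, and its sum is $\pm1$ or $\pm2$. Adding all equations determines its value. The values on the tree follow by removing leaves. This gives independence and~(2).
\end{proof}

\section{Node-capacitated multiflow}\label{sec:multiflow}

\subsection{Duality}
Let $\varGamma$ be the tree consisting of a center $o$ and one infinite leg for each terminal. Its edges have unit length, $d$ is its metric, and $|p|:=d(o,p)$. For $p:V\to\varGamma$ and $r:V\to\ZZ_+$, the {\em gap} of an edge $uv$ is
\[
g(uv):=d(p(u),p(v))-r(u)-r(v).
\]
The {\em ports} of $v$ are the edges of $\varGamma$ at $p(v)$. If $g(uv)>0$, then $uv$ {\em uses} the port of $v$ that leads toward $p(u)$.

A {\em state at time $\tau$} is a triple $(p,r,\zeta)$, with $\zeta:E\to\RR_+$, satisfying the following conditions. Here $z_t(v)$ is the total $\zeta$-value of the edges using port $t$ of $v$, and $\varphi(v):=\frac12\sum_tz_t(v)$.
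\begin{itemize}
\item[(s1)] $|p(v)|+r(v)$ is at most $\tau$ and has the parity of $\tau$. For $s\in S$, the point $p(s)$ is on leg $s$ with $|p(s)|=\tau$.
\item[(s2)] $g(e)\leq4$ for every edge $e$, and $g(e)\geq2$ if $\zeta(e)>0$.
\item[(s3)] For $v\notin S$ we have $z_t(v)\leq\varphi(v)\leq c(v)$ for all $t$, and $\varphi(v)=c(v)$ if $r(v)\geq2$.
\end{itemize}
A node is {\em saturated} if $\varphi(v)=c(v)$. A port $t$ is {\em dominant} if $z_t(v)=\varphi(v)$. If one port is dominant, the inequalities for the other ports follow from $\zeta\geq0$. If two ports are dominant, all others have $z_t(v)=0$. When $p(v)\neq o$, there are two ports and both are dominant.

\begin{Lem}\label{lem:round}
In $O(nm\log n)$ time, $\zeta$ can be changed so that $(p,r,\zeta)$ is still a state, and $\zeta$ and all $\varphi(v)$ $(v\notin S)$ are half-integral.
\end{Lem}
\begin{proof}
At each nonterminal node that has a dominant port, fix one such port $t$. Write down the equations $z_t=c(v)$ and $\sum_{t'\neq t}z_{t'}=c(v)$ if $v$ is saturated, and $z_t-\sum_{t'\neq t}z_{t'}=0$ if it is not. At a saturated node without a dominant port, write $\sum_tz_t=2c(v)$. With the edges of positive value as unknowns, this system has at most $2n$ rows, and Lemma~\ref{lem:matrix} applies.

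While the columns are dependent, find a kernel vector on at most $2n+1$ of them, with a negative entry. Move $\zeta$ along it until an edge vanishes, a node becomes saturated, or a node gets its first dominant port. Then update the system. There are at most $m+2n$ steps. Each takes $O(n\log n)$ time if the numbers $z_t(v)$ are kept in heaps.

At the end $\zeta$ is half-integral. At a node with an equation, $2\varphi(v)$ equals $2z_t(v)$ or $2c(v)$, which is an integer. At a node without one, every incident column has one nonzero, so every incident value is an integer.
\end{proof}

\begin{Lem}\label{lem:optimal}
From a state at time $\tau=18n$ one obtains, in $O(nm\log n)$ time, a half-integral multiflow with $O(m)$ paths and a placement whose cost is twice its value.
\end{Lem}
\begin{proof}
Apply Lemma~\ref{lem:round}. For $v\notin S$, cover a circle of length $2\varphi(v)$ by arcs of lengths $\zeta(e)$, one for each edge at $v$, keeping the edges of each port consecutive. Match antipodal points. Since $z_t(v)\leq\varphi(v)$, this splits the values at $v$ into $O(\deg v)$ {\em transitions} of half-integral weight, each joining edges of different ports.

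Extend a positive transition in both directions along positive transitions. The points $p(v)$ advance in $\varGamma$ without turning back. So we get an $S$-path whose points lie in order on the geodesic between its terminals. Subtract the least transition weight on it, and repeat. This gives $O(m)$ paths, with load $\varphi(v)$ at $v$.

Choose an integer $\theta\in[0,\tau]$ at distance at least $5$ from $0$, $\tau$, and all $|p(v)|+r(v)$ and $\big||p(v)|-r(v)\big|$ with $v\notin S$. This is possible because at most $2n$ numbers exclude nine integers each. Let $\pi_s(p):=|p|$ on leg $s$ and $\pi_s(p):=-|p|$ elsewhere, and put
\[
I_s(v):=[\pi_s(p(v))-r(v),\ \pi_s(p(v))+r(v)].
\]
Both ends of this interval are at distance at least $5$ from $\theta$. Say that $v$ {\em straddles} $s$ if $\theta\in I_s(v)$. If $I_s(v)$ lies above $\theta$, let $B_v:=\{s\}$; all other $I_t(v)$ then lie below $0$. Otherwise let $B_v$ be $\{o\}$, $\{o,s\}$, or $W$, according as $v$ straddles no terminal, only $s$, or at least two.

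If $B_u$ and $B_v$ are disjoint, then for some $s$ the intervals $I_s(u)$ and $I_s(v)$ lie on opposite sides of $\theta$. Since $\pi_s$ is $1$-Lipschitz, an edge $uv$ would have gap at least $10$. So we have a placement.

Consider one of our paths, with ends $s$ and $t$. Along it $\pi_t=-\pi_s$, and the intervals $I_s(v)$ are disjoint by (s2). Hence at most one of its nodes straddles $s$, and at most one straddles $t$. A node on it that straddles a third terminal has $r(v)>\theta+|p(v)|$, and so straddles both $s$ and $t$. The widths on the path therefore total at most $2$. Every node of positive width has $r(v)\geq5$ and is saturated. Thus the cost is at most twice the value, and weak duality gives equality.
\end{proof}

\subsection{Blocking algorithm}
We now pass from time $\tau$ to time $\tau+1$. Give each nonterminal node $v$ a {\em loop}, with gap $4-2r(v)$ and value $c(v)-\varphi(v)$. Edges and loops are called {\em links}. In a state, every link has an even gap at most $4$, and a link of positive value has gap at least $2$. For loops this restates $r\geq0$ and the last part of (s3). A link is {\em up} if its gap is $4$. It is {\em down} if its gap is $2$ and its value is positive.

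We group ports into {\em blocks}. A terminal is a single block. A nonterminal node is either {\em whole}, forming a single block, or {\em split} into a {\em front}, which is one dominant port, and a {\em back}, which is the rest. Only nodes at $o$ may be whole. An edge of positive gap joins the blocks whose ports it uses. A loop joins the two blocks of its node, or a whole block to itself.

A {\em leveling} is a choice of blocks and of nonzero integers $y(B)$ such that:
\begin{itemize}
\item[(l1)] $y(B)+y(B')$ is positive if an up link joins $B$ and $B'$, and negative if a down link does;
\item[(l2)] at a split node located at $o$, the front has a larger level than the back.
\end{itemize}
It is {\em initial} if $y(s)>|y(B)|$, and {\em final} if $y(s)=-1$ and $|y(B)|\geq2$, for all terminals $s$ and all other blocks $B$.

\begin{Lem}\label{lem:move}
A state at time $\tau$ with a final leveling yields, in $O(m)$ time, a state at time $\tau+1$ with an initial leveling.
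\end{Lem}
\begin{proof}
Let $\sigma(B)=\pm1$ be the sign of $y(B)$. Keep $\zeta$, and move each terminal one step outward. If all blocks of $v\notin S$ have the same sign, add that sign to $r(v)$. Otherwise the positive block is a single dominant port $t$, by (l2). In that case move $p(v)$ across $t$. At the new position, the port $t$ becomes the front and succeeds the old negative block. The other ports succeed the old positive block.

The ends of an edge of gap at least $2$ are at distance at least $2$. It follows that a link of gap at least $2$ joining $B$ and $B'$ has its gap decreased by $\sigma(B)+\sigma(B')$. If its gap is still positive, it joins the successors of $B$ and $B'$. Any other gap changes by at most $2$. By (l1), all gaps stay at most $4$, and links of positive value keep gap at least $2$. The front of a moved node carries $\varphi(v)$, so it is dominant. We thus have a state.

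Give the successor of $B$ the level $y(B)-Y\sigma(B)$, where $Y>\max|y|$. Consider a link that is now up or down. If its gap is unchanged, so is the sum of its levels. If its gap rose to $4$, both levels are now positive. If its gap fell to $2$, both are negative. This proves (l1). A split node that stays at $o$ keeps its level difference. A node that arrives at $o$ has a positive front and a negative back. This proves (l2). The terminals get level $Y-1$, so the leveling is initial.
\end{proof}

\begin{Prop}\label{prop:phase}
Given a state with an initial leveling, one can change $\zeta$ and obtain a state with a final leveling in $O(m\log n)$ time.
\end{Prop}

\paragraph{Proof of Theorem~\ref{thm:comb}.}
At time $0$ take $p\equiv o$, $r\equiv0$, and $\zeta\equiv0$. Make all nonterminal nodes whole with level $1$, and give the terminals level $2$. Apply Proposition~\ref{prop:phase} and Lemma~\ref{lem:move} $18n$ times, and then Lemma~\ref{lem:optimal}. Each augmentation in the proof below at most doubles the common denominator, and each step of Lemma~\ref{lem:round} multiplies it by $O(n)$. So all numbers have polynomial length. \qed

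\paragraph{Proof of Proposition~\ref{prop:phase}.}
We {\em settle} the nonterminal blocks one by one, each with a sign. A link is {\em live} if it is up or down and neither of its ends is settled. To {\em push} a live link is to increase its value if it is up, and to decrease its value if it is down. Values change only by pushes, so no new up or down link appears.

We maintain a state in which all fronts are dominant. We also maintain (l1) for live links, and (l2) for nodes with no settled block. Two rules are used.
\begin{itemize}
\item[(R1)] If an unsettled nonterminal block $B$ has no live down (resp.\ up) link, settle it with $+$ (resp.\ $-$). There is one exception: $B$ is the back (resp.\ front) of a node at $o$ whose other block $B'$ is unsettled. In that case make the node whole, with level $y(B')$.
\item[(R2)] Let $t$ be a dominant port of an unsettled whole node. Suppose that, after splitting with front $t$, the front has no live down link (resp.\ the back has no live up link). Then split, and settle that block with $+$ (resp.\ $-$). The other block keeps the level.
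\end{itemize}
By (l2), the exception raises the level of a block whose live links are all up, or lowers the level of one whose live links are all down. So (l1) is preserved. Each node is merged at most once and split at most once.

When all nonterminal blocks are settled, give the $i$-th settled block the level $\pm(2n+2-i)$, according to its sign, and give the terminals level $-1$. A link that is up or down at the end was live until the first of its ends was settled. That end has the sign required by (l1), and it decides the sign of the sum. At a split node at $o$, the first settled block is a positive front or a negative back, which gives (l2). Hence the leveling is final. It remains to make progress when no rule applies.

\medskip\noindent{\em The forest.}
A live link is an {\em inlet} of its end $B$ if it is up and $y(B)<0$, or if it is down and $y(B)>0$. By (l1), its other end $B'$ satisfies $|y(B')|>|y(B)|$, and the link is not an inlet of $B'$. In particular, terminals have no inlets, and the loop of a whole node is not an inlet. Pushing an inlet and a live non-inlet of $B$ by equal amounts preserves the total value at $B$.

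We build a forest directed toward the terminals. Each unsettled block of a split node is a vertex. It has an inlet because (R1) does not apply, and it takes one as its outgoing arc.

An unsettled whole node $v$ has a {\em hub} vertex, and one vertex for each port with a live edge. A port that has an inlet is {\em supplied}, and takes one as its outgoing arc. Each unsupplied port $t$ points to the hub. If there is such a port, the hub points to a supplied port $t'$, as follows.
\begin{itemize}
\item Let $y(v)<0$. Sending flow from $t$ through the hub to $t'$ decreases $z_t$ and increases $z_{t'}$. Choose $t'$ nondominant, and give the arc leaving the hub capacity $\varphi(v)-z_{t'}$. Such a port exists. Otherwise all supplied ports are dominant, and there is at most one of them because $z_t>0$. Then (R1) or (R2) applies.
\item Let $y(v)>0$. Now $z_t$ increases and $z_{t'}$ decreases. Give the arc from $t$ to the hub capacity $\varphi(v)-z_t$. It is positive because (R2) does not apply. A supplied port exists because (R1) does not apply.
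\end{itemize}
A down link has its value as capacity, and all other arcs are uncapacitated. There is no cycle, since $|y|$ increases along inlets. Sending flow along forest paths within these capacities preserves (s3) and the dominance of fronts at the blocks passed through.

\medskip\noindent{\em Augmentation.}
Let $X$ be an unsettled nonterminal block with the least $|y|$. Keep this choice until $X$ is settled, merged, or split. No arc enters $X$ from another block, so we discard the arcs of $X$. We select two live links $e_1,e_2$ at $X$, possibly equal, and a bound $\beta>0$.

If $X$ belongs to a split node, take an up link and a down link, with $\beta=\infty$. Suppose that $X$ is a whole node $v$. Let $U$ and $D$ be the sets of its ports with a live up edge and a live down edge, respectively. In each case below, the first assertion holds because no rule applies.
\begin{itemize}
\item[(A)] The loop is down. Then $U\neq\emptyset$, and $U$ is not a single dominant port. If $|U|\geq2$, take up edges at two ports, with $\beta=c(v)-\varphi(v)$. If $U=\{t\}$, take one up edge twice, with $\beta=\min\{c(v)-\varphi(v),\varphi(v)-z_t\}$.
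\item[(B)] The loop is up. Then $D$ is nonempty and contains all dominant ports. If $|D|\geq2$ and some port is dominant, take down edges at that port and at another, with $\beta=\infty$. Otherwise take one down edge twice, at a port $t$, with $\beta=\varphi(v)-\max_{t'\neq t}z_{t'}$.
\item[(C)] The loop is neither. Then $U$ and $D$ are nonempty, and $D$ contains all dominant ports. Take an up edge, at a port $t$. If $t\in D$, take a down edge at $t$, with $\beta=\infty$. Otherwise take any down edge, with $\beta=\varphi(v)-z_t$.
\end{itemize}
In all cases, pushing $e_1$ and $e_2$ by $\delta\leq\beta$ each preserves (s3) at $X$. Extend each $e_i$ by the forest path from its other end. Push both paths by the largest $\delta\leq\beta$ allowed by the capacities, where common arcs receive $2\delta$. This $\delta$ is positive. It is finite because the result is a state.

\medskip\noindent{\em Running time.}
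Each augmentation empties a down link, exhausts an arc at a hub, or has $\delta=\beta$. The first event occurs at most once per link.

Consider a hub of a node other than $X$. If $y(v)>0$, an exhausted arc enables (R2), which we apply at once. If $y(v)<0$, the value $z_{t'}$ of a supplied port never decreases, and a port that loses its supply never regains it. So the hub points to each port at most once.

The third event occurs at most twice per node, if we again apply (R2) as soon as this event enables it. In case (C) it enables (R2). In case (A) it enables (R2), or it saturates $v$ and leads to case (C). In case (B) with $|D|=1$ it enables (R2). In case (B) with $|D|\geq2$ it creates a dominant port, and some port then stays dominant while $|D|\geq2$. Hence there are $O(m)$ augmentations.

Store the forest and the flows on its arcs by (T1). Keep lists of the live links at each port and block, and keep the numbers $z_t$ of a whole $X$ in a heap. Apart from the events above, a rule need be applied only when the choice of an arc or of $e_1,e_2$ fails. The arguments above then identify the rule. When a block is settled, merged, split, or chosen as $X$, we rebuild the arcs at its node $v$ by $O(\deg v)$ tree operations. This happens $O(1)$ times per node. Apart from rebuilding, an inlet leaves the forest only when it ceases to be live. The total is $O(m)$ tree and heap operations. \qed

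\section{Algorithm}\label{sec:algo}

In this section we find a sparse subnetwork with the same optimum. Throughout, $n$ and $S$ refer to the original network, and $L:=\lceil\log_2k\rceil$.

\subsection{Systems and certificates}
A {\em system} $\varSigma$ has three kinds of variables:
\begin{itemize}
\item a {\em free node} $v$ has a weight $c(v)\in\ZZ_+$ and takes any shape $B_v$;
\item a {\em rigid node} has weight zero and takes a shape of width zero;
\item a {\em scalar} $x$ has a weight $c(x)\in\ZZ$ and takes a value in $\{-1,0,1\}$.
\end{itemize}
Write $\rho(v):=\rho(B_v)$ and $h_s(v):=h_s(B_v)$. An assignment has
\[
\cost:=\sum_{v\ {\rm free}}c(v)\rho(v)+\sum_xc(x)x.
\]
A {\em literal} is $x$, $-x$, $h_s(v)$, or the constant $-1$. There are two kinds of {\em constraints}. An {\em edge} $uv$ requires $B_u\cap B_v\neq\emptyset$. A {\em clause} $[\alpha,\beta]$ requires $\alpha+\beta\geq0$, for literals $\alpha,\beta$. All our systems are feasible. We denote the number of variables by $N$; the number of constraints will always be $O(N^2L^2)$.

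For a set $H$ of constraints, $\opt(H)$ is the least cost of an assignment satisfying $H$. For the set of all constraints we write $\opt(\varSigma)$. We call $H$ an {\em $\varepsilon$-certificate} if $\opt(H)\geq\opt(\varSigma)-\varepsilon$.

The network itself is a system. Its nonterminal nodes are free, and an edge $sv$ at a terminal becomes the clause $[-1,h_s(v)]$. Its feasible assignments are the placements. By Lemma~\ref{lem:optimal}, a $0$-certificate is a subnetwork with the same maximum multiflow value.

Theorem~\ref{thm:comb} enters through the next lemma.

\begin{Lem}\label{lem:decomp}
Let $M:=N+|H|$. In $\tilde O(M^2)$ time one can find $O(M)$ {\em terms} $T_i$ and coefficients $\lambda_i>0$ such that
\begin{equation}\label{eqn:identity}
\cost-\opt(H)=\sum_i\lambda_iT_i
\end{equation}
holds identically in the formal variables $x$, $h_s(v)$, and $\rho(v)$, where $\rho(v)$ is read as $0$ for rigid $v$. Each term has one of the following forms:
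\begin{itemize}
\item[{\rm(t1)}] $\rho(v)$;
\item[{\rm(t2)}] $1\pm x$ or $1\pm h_s(v)$;
\item[{\rm(t3)}] $\alpha+\beta$, for a clause $[\alpha,\beta]\in H$;
\item[{\rm(t4)}] $\rho(v_1)+\cdots+\rho(v_l)-h_s(v_1)-h_t(v_l)$, for $s\neq t$ and a path $v_1,\ldots,v_l$ $(l\geq1)$ formed by edges of $H$.
\end{itemize}
\end{Lem}
By~(\ref{eqn:path}), every term is a nonnegative integer at each assignment satisfying $H$.
\begin{proof}
We build a network of size $O(M)$. Let $\varOmega$ be an integer larger than twice the sum of the absolute weights. Start with the nodes of $\varSigma$ and the edges in $H$. Free nodes have their weights as capacities, and rigid nodes have capacity $\varOmega$.

A {\em couple} consists of two adjacent new nodes of capacity $\varOmega$. Each of them is joined to a terminal, its {\em anchor}. Anchors are new and distinct unless stated otherwise. For each scalar $x$, create a couple $(x^+,x^-)$ and add $\max\{\pm c(x),0\}$ to the capacity of $x^\pm$. For each occurrence of a literal $\alpha$ in a clause of $H$, create a couple $(a,a')$, and attach it as follows.
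\begin{itemize}
\item If $\alpha=\pm x$, join $a$ to $x^\pm$.
\item If $\alpha=h_s(v)$, join $a$ to $v$ and use $s$ as the anchor of $a$.
\item If $\alpha=-1$, join $a$ to a second new terminal.
\end{itemize}
Finally, join the two nodes $a'$ of each clause.

In a placement, the shape of an anchored node $a$ contains its anchor, so it is determined by $\nu(a):=\rho(a)-1\in\{-1,0,1\}$. An edge between two anchored nodes says that their $\nu$-values have nonnegative sum. Call a placement {\em regular} if this sum is zero for every couple and all rigid nodes have width zero. In a regular placement put $x:=\nu(x^+)$. The edge attaching $a$ then says $\nu(a)+\alpha\geq0$, that is, $\nu(a')\leq\alpha$. Hence the clauses hold. If a node of $\varSigma$ has shape $\{u\}$ or $\{o,u\}$ for a new terminal $u$, change it to $\{o\}$. This keeps $H$ satisfied and does not raise the cost.

Conversely, an assignment satisfying $H$ gives a regular placement by
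\begin{equation}\label{eqn:subst}
\rho(x^\pm)=1\pm x,\qquad\rho(a)=1-\alpha,\qquad\rho(a')=1+\alpha.
\end{equation}
The two costs differ by a constant $\kappa$. By the choice of $\varOmega$, optimal placements are regular. So their cost is $\opt(H)+\kappa$.

Compute a maximum multiflow $\lambda$ with $O(M)$ paths by the algorithm of Section~\ref{sec:multiflow}. Shorten each path, starting at $s$ say, as follows. Stop at its first inner node adjacent to a terminal other than $s$, and start from the last node up to there that is adjacent to $s$. The inner nodes of a path now consist of one anchored node, two anchored nodes, or two anchored nodes with nodes of $\varSigma$ between them. Identically in $\rho$,
\[
\sum_vc(v)\rho(v)-2\sum_P\lambda(P)=\sum_v\Big(c(v)-\sum_{P\ni v}\lambda(P)\Big)\rho(v)+\sum_P\lambda(P)\Big(\sum_{v\in P}\rho(v)-2\Big),
\]
where $v$ ranges over the nonterminal nodes of the new network. Substitute~(\ref{eqn:subst}), and $\rho(v)=0$ for rigid $v$. The left side becomes $\cost-\opt(H)$. Each summand on the right becomes a nonnegative multiple of a term, or a nonnegative constant. Evaluating at an optimum shows that the constants are zero.
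\end{proof}

Next we give a small linear program for a system. Number the terminals $0,\ldots,k-1$. Let $\cal A$ consist of the $2L$ subsets of $S$ obtained by fixing one bit, and write $\bar A:=S\setminus A$. For $A\in{\cal A}$ put $\eta_A(v):=\max_{s\in A}h_s(v)$. By inspection,
\[
0\leq\eta_A(v)+\eta_{\bar A}(v)\leq\rho(v),\qquad\mbox{and}\qquad\eta_A(u)+\eta_{\bar A}(v)\geq0\ \mbox{ if $B_u$ meets $B_v$}.
\]
The {\em atoms} of the literal $h_s(v)$ are the $\eta_A(v)$ with $s\in A$. Any other literal is its own atom. A literal is at most each of its atoms. An edge $uv$ {\em generates} the pairs $(\eta_A(u),\eta_{\bar A}(v))$ for $A\in{\cal A}$. A clause generates all pairs consisting of one atom of each of its literals. A pair may be read in either order.

The {\em relaxation} of $\varSigma$ minimizes the cost over real $x,\eta_A(v)\in[-1,1]$ and $\rho(v)\geq0$, subject to three conditions:
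\begin{itemize}
\item every generated pair has nonnegative sum;
\item $\rho(v)\geq\eta_A(v)+\eta_{\bar A}(v)$ for free $v$ and all $A\in{\cal A}$;
\item $\eta_{\bar A}(v)$ is identified with $-\eta_A(v)$ for rigid $v$.
\end{itemize}

\begin{Lem}\label{lem:exact}
The optimal value of the relaxation is $\opt(\varSigma)$.
\end{Lem}
\begin{proof}
Feasible assignments give feasible points. Conversely, at a feasible point put $h_s(v):=\min_{A\ni s}\eta_A(v)$, and evaluate~(\ref{eqn:identity}) for the set of all constraints. Terms (t1)--(t3) are nonnegative. For (t4), choose $A\in{\cal A}$ with $s\in A$ and $t\notin A$. Then
\[
\sum_i\rho(v_i)\ \geq\ \eta_A(v_1)+\sum_{i<l}\big(\eta_{\bar A}(v_i)+\eta_A(v_{i+1})\big)+\eta_{\bar A}(v_l)\ \geq\ h_s(v_1)+h_t(v_l).\qedhere
\]
\end{proof}

\subsection{Approximation, projection, and reduction}
The first subroutine handles many weights of comparable size.

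\begin{Lem}\label{lem:LP}
Suppose that $\varepsilon>0$ and all absolute weights are at most $n^{O(1)}\varepsilon$. Then an $\varepsilon$-certificate of size $O(NL)$ can be found, with high probability, in $\tilde O(N^{2.5})$ time.
\end{Lem}
\begin{proof}
Rescale so that $\varepsilon=5N$. By binary search, replace each weight by an integer within distance $1$, positive in the case of a free node. This changes each cost by at most $2N$. So a $1$-certificate for the new weights suffices.

The dual of the relaxation has nonnegative variables $y_{aa'}$ for the generated pairs, $\mu_{v,A}$ and $\mu_v$ for the free nodes, and $\gamma^\pm_\xi$ for each coordinate $\xi$ among the $x$ and $\eta_A(v)$. Put
\[
G:=\sum_xc(x)x+\sum_{v,A}\mu_{v,A}\big(\eta_A(v)+\eta_{\bar A}(v)\big)-\sum_{(a,a')}y_{aa'}(a+a').
\]
The equations of the dual say that $\mu_v+\sum_A\mu_{v,A}=c(v)$, and that $\xi$ has coefficient $\gamma^+_\xi-\gamma^-_\xi$ in $G$. The objective, to be maximized, is the constant term of $G$ minus $\sum_\xi(\gamma^+_\xi+\gamma^-_\xi)$. By Lemma~\ref{lem:exact}, its maximum is $\opt(\varSigma)$. There are $O(NL)$ independent rows and $O(N^2L^2)$ nonzeros.

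Fix an optimal $\mu$. Each remaining column has absolute sum at most $2$. After halving the columns with an entry $\pm2$, Lemma~\ref{lem:matrix}(2) bounds a basic optimal $(y,\gamma)$ by $n^{O(1)}$. We may therefore impose upper bounds $n^{O(1)}$. An interior point is obtained by taking $y\equiv1$, dividing each $c(v)$ equally, and choosing suitable $\gamma^\pm\geq1$.

Apply (T4). Then apply (T2) to $y$, viewing each pair as an edge between two copies of the set of atoms. This leaves $G$ unchanged, and leaves $O(NL)$ pairs with $y>0$. Let $H$ contain one generating constraint for each of them. If the dual equations held exactly, every assignment satisfying $H$ would have $\cost\geq G\geq$ the dual objective. The errors in (T4) lose $O(NL\delta)$ in total, which is below $1$ for a suitable $\delta=n^{-O(1)}$.
\end{proof}

The second subroutine isolates a few weights of arbitrary sizes.

\begin{Lem}\label{lem:project}
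Let $Q$ be a set of free nodes and scalars, and suppose that all other absolute weights are at most $\theta$. In $\tilde O(N^{2.4})$ time one can construct a feasible system $\varSigma_Q$ on the weighted variables $Q$, with $O(|Q|^2L^2)$ constraints, that has the following property. From a $0$-certificate $H'$ of $\varSigma_Q$ one obtains, in $\tilde O((N+|H'|)^2)$ time, a $2N\theta$-certificate of $\varSigma$ of size at most $4|H'|+O(NL)$.
\end{Lem}
\begin{proof}
Delete the free nodes outside $Q$ together with their constraints; the shape $W$ satisfies all of these. Set the remaining weights outside $Q$ to zero, and call the result $\varSigma_0$. The discarded part of the cost varies within an interval of length $2N\theta$. So it suffices to find a $0$-certificate of $\varSigma_0$.

\medskip\noindent{\em Construction.}
Call the constant $-1$ and the atoms of variables in $Q$ {\em visible}, and the other atoms {\em hidden}. Hidden atoms belong to scalars or rigid nodes, so they are closed under negation. A {\em chain} is a sequence of generated pairs
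\[
(a,b_1),\ (-b_1,b_2),\ \ldots,\ (-b_j,a')\qquad(j\geq0),
\]
with $a,a'$ visible and all $b_i$ hidden. For each $(a,a')$ joined by a chain, choose one chain, and constraints $C_0,\ldots,C_j$ generating its pairs. We put one constraint into $\varSigma_Q$ for it.

If all $C_i$ are edges, they form a walk through rigid nodes between some $u,v\in Q$, and $(a,a')=(\eta_A(u),\eta_{\bar A}(v))$ for some $A$. Add the edge $uv$, unless $u=v$.

Otherwise let $C_f$ and $C_g$ be the first and last clauses. If $f=0$, let $\alpha$ be the literal of $C_0$ that contributes $a$. If $f>0$, then $a=\eta_A(u)$, and $C_0,\ldots,C_{f-1}$ lead from $u$ through rigid nodes to a rigid node $u'$. The atom $-b_f=\eta_A(u')$ comes from a literal $h_s(u')$ of $C_f$ with $s\in A$. Let $\alpha:=h_s(u)$. Define $\alpha'$ in the same way from the other end, and add the clause $[\alpha,\alpha']$. Note that $\alpha\leq a$ and $\alpha'\leq a'$.

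The chains are found by $O(\log(NL))$ Boolean squarings with witnesses (T3). Each new entry stores the two pieces it concatenates, and its first and last clauses. This determines $\varSigma_Q$. Any one chosen chain can be written out in $O(NL)$ time.

\medskip\noindent{\em Comparison of optima.}
We claim that $\opt(\varSigma_Q)\geq\opt(\varSigma_0)$. A feasible assignment of $\varSigma_Q$ satisfies $a+a'\geq0$ for every chain. For a hidden atom $b$, let $\lo(b)$ be the maximum of $-1$ and of the values $-a$ over all sequences of generated pairs $(a,b_1),(-b_1,b_2),\ldots$ that end with $b$, where $a$ is visible and the $b_i$ are hidden. A sequence ending with $b$ and the reverse of one ending with $-b$ form a chain. Hence $\lo(b)+\lo(-b)\leq0$.

Give $b$ the value $(\lo(b)-\lo(-b))/2$. This is at least $\lo(b)$, so pairs with one hidden atom are satisfied. For a hidden pair $(b,b')$ we have $\lo(b')\geq\lo(-b)$ and $\lo(b)\geq\lo(-b')$, so it is satisfied too. We obtain a point of the relaxation of $\varSigma_0$ with the same cost. Lemma~\ref{lem:exact} proves the claim.

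\medskip\noindent{\em The certificate.}
Let $F$ be a spanning forest of the graph of edges between rigid nodes. Consider a chosen chain, and an assignment satisfying $F$ and $C_0,C_f,C_g,C_j$ (only $C_0,C_j$ if there is no clause). All nodes in a component of $F$ have the same one-point shape. So if the chain yields an edge, that edge is satisfied. Suppose that it yields a clause. When $f>0$ we have $B_{u'}\subseteq B_u$, and hence $h_s(u)\geq h_s(u')$. It follows that
\begin{equation}\label{eqn:chain}
\alpha+\alpha'\geq0\quad\mbox{if }f=g,\qquad\qquad\alpha+\alpha'\geq b_g-b_{f+1}\quad\mbox{if }f<g.
\end{equation}
Regard a hidden pair $(-b,b')$ as an arc from $b$ to $b'$, meaning $b\leq b'$. If $f<g$, the chain contains a directed walk from $b_{f+1}$ to $b_g$. In particular, every feasible assignment of $\varSigma_0$ satisfies $\varSigma_Q$, so $\varSigma_Q$ is feasible.

Apply Lemma~\ref{lem:decomp} to $H'$. For each term (t3) whose chain has $f<g$, send its coefficient along this walk. By (T2), replace the total flow by one on $O(NL)$ arcs with the same inflow and outflow at every atom. Let $H$ consist of $F$, one generating constraint for each of these arcs, and the at most four constraints above for each member of $H'$.

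Take an assignment satisfying $H$. It satisfies the edges of $H'$, so all terms other than (t3) are nonnegative. By~(\ref{eqn:chain}), the weighted sum of the terms (t3) is at least the sum, over the arcs $bb'$, of the flow times $b'-b$. That sum depends only on the inflows and outflows, and it is nonnegative for the new flow. By~(\ref{eqn:identity}), the cost is at least $\opt(H')=\opt(\varSigma_Q)\geq\opt(\varSigma_0)$.
\end{proof}

The third subroutine uses an approximate certificate to remove all large weights. Define $\varPhi(\varSigma)$ as the number of scalars of nonzero weight plus three times the number of free nodes of nonzero weight.

\begin{Lem}\label{lem:reduce}
Let $H$ be an $\varepsilon$-certificate, where $\varepsilon\geq0$, and let $M:=N+|H|$. In $\tilde O(M^2)$ time one can construct a feasible system $\varSigma'$ with the following properties.
\begin{itemize}
\item[{\rm(1)}] All weights of $\varSigma'$ are $O(M^2\varepsilon)$ in absolute value.
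\item[{\rm(2)}] If $j$ variables of $\varSigma$ are removed or change weight, then $\varPhi(\varSigma')\leq\varPhi(\varSigma)-j/2$.
\item[{\rm(3)}] Apart from $O(N)$ new clauses, each constraint of $\varSigma'$ has one {\em origin} in $\varSigma$. If $H'$ is a $0$-certificate of $\varSigma'$, then $H$ together with the origins of $H'$ is a $0$-certificate of $\varSigma$.
\item[{\rm(4)}] An optimal assignment of $\varSigma'$ gives one of $\varSigma$ in $O(N)$ time.
\end{itemize}
\end{Lem}
\begin{proof}
Call an assignment {\em good} if it satisfies $H$ and has cost at most $\opt(\varSigma)$. In~(\ref{eqn:identity}), a term with coefficient greater than $\varepsilon$ vanishes at every good assignment, because terms are nonnegative integers.

\medskip\noindent{\em Step 1: nodes.}
Apply Lemma~\ref{lem:decomp} to $H$. Let $\varepsilon'=O(M\varepsilon)$ be $\varepsilon$ times one plus the number of terms. Consider a free node $v$ with $c(v)>\varepsilon'$. The coefficients of the terms containing $\rho(v)$ sum to $c(v)$, so one of them exceeds $\varepsilon$. If that term is (t1), make $v$ rigid.

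If it is (t4), then by~(\ref{eqn:path}) the shape $B_v$ lies on the line $st$ in every good assignment. The map $B\mapsto(h_s(B),h_t(B))$ is a bijection from the six shapes on this line to the pairs in $\{-1,0,1\}^2$ with nonnegative sum. Replace $v$ by two scalars $x_s=h_s(v)$ and $x_t=h_t(v)$, each of weight $c(v)$, and add the new clause $[x_s,x_t]$. Checking the six shapes shows that:
\begin{itemize}
\item $\rho(v)=x_s+x_t$;
\item $h_{s'}(v)=\min\{x_s,x_t\}$ for $s'\neq s,t$;
\item an edge $uv$ is equivalent to the clauses $[x_s,h_t(u)]$ and $[x_t,h_s(u)]$.
\end{itemize}
So each occurrence of $v$ in a constraint can be eliminated by replacing the constraint with at most two clauses. These inherit its origin.

Do this for all such $v$. Costs are preserved, and no good assignment is lost. Hence the optimum is unchanged. The new clauses and the constraints with origin in $H$ form an $\varepsilon$-certificate $H_1$ of size $O(M)$, which all good assignments satisfy.

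\medskip\noindent{\em Step 2: scalars.}
Apply Lemma~\ref{lem:decomp} to $H_1$. Call a term {\em large} if its coefficient exceeds $\varepsilon'$. All free nodes now have weight at most $\varepsilon'$, so no large term contains a variable $\rho(v)$. The vanishing of a large term is thus an equation $\pm\xi\pm\xi'=0$ or $\xi=\pm1$, where $\xi,\xi'$ are formal variables $x$ or $h_s(v)$. All good assignments satisfy these equations.

View the equations as a graph on the formal variables that occur, including all scalars. On each component, either they determine all values, or their solutions are the multiples of a $\pm1$-vector $d$.

In the first case, fix each scalar $x$ of nonzero weight by new clauses, and set its weight to zero. The values $\pm1$ are enforced by $[-1,\pm x]$, and the value $0$ by $[x,x]$ and $[-x,-x]$.

In the second case, choose a scalar $x_0$ of nonzero weight in the component, if there is one, and normalize $d(x_0)=1$. For every other such scalar $x$, enforce $x=d(x)x_0$ by two new clauses. Give $x_0$ the weight $\sum_xd(x)c(x)$, and give the others weight zero. This sum is the derivative of the left side of~(\ref{eqn:identity}) in direction $d$. Large terms have derivative zero, and each of the $O(M)$ other terms contributes at most $2\varepsilon'$ in absolute value. This proves (1).

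Each node treated in Step~1 lowers $\varPhi$ by at least one. In Step~2, consider a component that has $i$ nonzero weights and changes some weight. Either it loses all $i$ of them, or $i\geq2$ and it loses at least $i-1\geq i/2$. This proves (2).

On assignments satisfying the new clauses, the old cost equals the new cost plus a constant $\kappa$. Good assignments satisfy the new clauses, and optimal assignments are good. Hence $\opt(\varSigma)=\opt(\varSigma')+\kappa$, and (4) holds. Finally, take an optimal assignment for $H$ together with the origins of $H'$. It is good, so it gives an assignment of $\varSigma'$ satisfying $H'$. Its cost is therefore at least $\opt(\varSigma')+\kappa$. This proves (3).
\end{proof}

\subsection{Recursion on the weights}
Let $K:=2^{30}$.
\begin{description}
\item[Algorithm 1:] Construction of a sparse certificate.
\item[Input:] A feasible system with $N$ variables.
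\item[Output:] A $0$-certificate.
\item[Step 0:] If $N<K$, return all constraints. Otherwise let $q:=\lfloor N/K\rfloor$.
\item[Step 1:] Let $Q$ consist of the $q$ variables of largest absolute weight, or of all variables of nonzero weight if there are at most $q$. Call the algorithm on $\varSigma_Q$, and obtain a certificate $H_{\rm a}$ of the current system by Lemma~\ref{lem:project}.
\item[Step 2:] If all weights outside $Q$ are zero, trace all sets $H_{\rm a},H_{\rm b}$ found in this call back to their origins in the input, and return the union.
\item[Step 3:] Let $\theta$ be the least absolute weight in $Q$. Replace the system by applying Lemma~\ref{lem:reduce} to $H_{\rm a}$. All absolute weights are now at most $n^{O(1)}\theta$.
\item[Step 4:] Find an $\varepsilon$-certificate $H_{\rm b}$ by Lemma~\ref{lem:LP}, and apply Lemma~\ref{lem:reduce} to it. Choose $\varepsilon=\theta/n^{O(1)}$ so small that all resulting absolute weights are less than $\theta$. Go to Step~1.
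\end{description}

\begin{Thm}\label{thm:certificate}
With high probability, Algorithm~1 returns a $0$-certificate of size $\tilde O(N^{1.2})$ in $\tilde O(N^{2.5})$ time.
\end{Thm}
\begin{proof}
The last $H_{\rm a}$ is a $0$-certificate of the last system, by Lemma~\ref{lem:project} with $\theta=0$. Applying Lemma~\ref{lem:reduce}(3) backward shows that the output is a $0$-certificate of the input.

Each variable in $Q$ has absolute weight at least $\theta$ before Step~3. So it is removed or changes weight in Step~3 or Step~4. By Lemma~\ref{lem:reduce}(2), a complete round lowers $\varPhi$ by at least $q/2\geq N/(4K)$. Initially $\varPhi\leq3N$. Hence Step~1 is executed at most $13K$ times.

Within a call, each node is replaced by scalars at most once. Thus there are always at most $2N$ variables, and each input constraint has at most four descendants. With the new clauses, the number of constraints stays $O(N^2L^2)$. For the input of each recursive call, Lemma~\ref{lem:project} gives this bound with an absolute constant.

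Let $s(N)$ bound the output size on at most $N$ variables. Then $s(N)=O(L^2)$ for $N<K$, and otherwise
\[
s(N)\leq52K\,s(N/K)+O(NL).
\]
Since $52K<64K=K^{1.2}$, we get $s(N)=\tilde O(N^{1.2})$. Each use of Lemma~\ref{lem:project} or~\ref{lem:reduce} therefore takes $\tilde O(N^{2.4})$ time. The running time satisfies
\[
T(N)\leq13K\,T(N/K)+\tilde O(N^{2.5}),
\]
and $13K<K^{2.5}$ gives $T(N)=\tilde O(N^{2.5})$. There are polynomially many calls to (T4), so all of them succeed with high probability.
\end{proof}

\paragraph{Proof of the main result (Theorem~\ref{thm:main}).}
Apply Algorithm~1 to the system of the network. It returns a subnetwork $H$ with $\tilde O(n^{1.2})$ edges and the same optimum. Theorem~\ref{thm:comb} finds a half-integral maximum multiflow in $H$ in $\tilde O(n^{2.2})$ time. This multiflow is also maximum in the original network.

For the dual, apply Lemma~\ref{lem:reduce} to the original system with $H$ and $\varepsilon=0$. All weights of $\varSigma'$ are zero, so any feasible assignment of $\varSigma'$ is optimal. To find one, give the free nodes the shape $W$ and discard their constraints. Then propagate forced values by two rules.
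\begin{itemize}
\item If one literal of a clause is known to be $-1$, set the other to $1$. This determines a scalar, or determines a rigid node to be some $\{s\}$.
\item If one end of an edge is $\{s\}$, set the other end to $\{s\}$.
\end{itemize}
Every feasible assignment obeys these deductions, so no conflict occurs. Give the undetermined variables the value $0$ or $\{o\}$. Their literals are then $0$, and every constraint holds. This takes linear time. By Lemma~\ref{lem:reduce}(4) we obtain an optimal placement. Then $w=\rho/2$ is a half-integral optimum of~(\ref{eqn:dual}).

Finally, the weights of all systems are integers, and $\sum_x|c(x)|+2\sum_vc(v)$ does not increase under projection or reduction. So every call to the algorithm of Section~\ref{sec:multiflow} has input of polynomial length. The solver (T4) receives only integers bounded by $n^{O(1)}$, obtained by $O(\log n)$ comparisons each. Hence the algorithm is strongly polynomial. \qed

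\end{document}
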